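\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{them}{Theorem}[section]
\newtheorem{lem}[them]{Lemma}
\newtheorem{prop}[them]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[them]{Remark}
\newtheorem{bsp}[them]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}

\title{Bilinear Approximation of One-Sided Lipschitz Systems:\\ Dimension-Free Orders with the Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many states a bilinear system needs in order to reproduce the output of a nonlinear control-affine system within $\varepsilon$, uniformly on a finite time interval and on a ball of $L^2$-controls. The vector fields are locally Lipschitz and satisfy a one-sided Lipschitz condition and a one-sided growth condition. The output map is Lipschitz, and the initial state and the drift at that state are bounded. We prove that $\exp(\cC\varepsilon^{-2}\log^2(1/\varepsilon))$ states suffice, where $\cC$ depends only on the constants in these assumptions, the time horizon and the radius of the ball. The bound is independent of the numbers of states, inputs and outputs and of the local Lipschitz constants of the vector fields. Hence it covers arbitrarily stiff and oscillatory dynamics. The power $\varepsilon^{-2}$ is optimal, already for one input and one output. No signature of a fixed level is accurate on this whole class. Nevertheless, time-limited balanced truncation attains the bound when it is applied to a signature model with a suitable, system-dependent level and output matrix.
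\end{abstract}

\noindent\textbf{Keywords:} bilinear approximations, one-sided Lipschitz condition, model order reduction, Fokker--Planck equation, signatures

\noindent\textbf{MSC classification:} 41A46, 60H10, 60L10, 93A15, 93C10

\section{Introduction}

Bilinear systems are attractive surrogates for nonlinear dynamics, because they are linear in the state and yet universal approximators. In large-scale applications the decisive question is their size. If a partial differential equation is discretized on finer and finer meshes, both the state dimension and the Lipschitz constants of the vector fields tend to infinity. Does the order of an accurate bilinear model have to grow with them? We show that it does not, provided that the dynamics satisfy uniform one-sided conditions and start with bounded velocity. We also identify the worst-case dependence of the order on the accuracy, up to logarithmic factors in the exponent.

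\subsection{Existing results and comparison to the present approach}

The universality of bilinear systems goes back to Fliess and Sussmann \cite{Fliess,Sussmann}. Local approximations are provided by Krener \cite{Krener} and by the Carleman method \cite{Rugh}, whose order grows with the state dimension. Our starting point is the work of Redmann and Werner \cite{RW}. They prove that, under a one-sided growth condition, the bilinear equation of the truncated signature approximates a nonlinear system on compact sets of $L^2$-controls. They then apply model order reduction (MOR) to this equation, using time-limited balanced truncation (BT). At a given level, the size of the signature does not involve the state dimension. However, their Stone--Weierstrass argument does not say which level is needed, and the reduced order is not estimated. We show that the level cannot be bounded uniformly, even under the additional one-sided Lipschitz condition of \cite[Theorem 3.4]{RW}, whereas the reduced order can.

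Quantitative results are available for several related problems. Horvath et al.\ \cite{Horvath} obtain sharp mean-square rates in the signature level for smooth integral functionals of diffusions. Ferrucci, Perr\'ee and Lyons \cite{FPL} study how much signature data are needed to solve all linear equations whose coefficients are bounded in norm. Zuyev, Feng and Benner \cite{ZFB} estimate Kolmogorov widths of reachable sets of infinite-dimensional bilinear systems through the widths of the set of controls. Error bounds for bilinear BT, such as \cite{BH,Redmann}, involve the Hankel singular values of the given system. We are not aware of an earlier bound on the bilinear order that is uniform over one-sided Lipschitz systems.

Our proof uses a number of known ideas. Controlled Fokker--Planck equations are treated as bilinear systems and reduced in \cite{BBHS}. The realization of finite Volterra series by cascades of linear systems is classical \cite{Brockett,Rugh}. Gradient bounds and entropy dissipation are standard tools for Markov semigroups \cite{BGL}, and estimating a displacement by the Fisher information is an idea of Otto and Villani \cite{OV}. Sampling frequencies by Maurey's lemma \cite{Pisier} is familiar from Barron's work \cite{Barron}. The main new ingredient is an artificial damping that is reversible with respect to the occupation measure of the noisy system. It hardly changes the output, but it leads to an energy estimate in a negative Sobolev norm that involves neither the dimension nor the stiffness.

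\subsection{Framework and results in a nutshell}

Fix $L,R,T\ge1$ and consider
\begin{equation}\label{sys}
\dot x(t)=f_0(x(t))+f(x(t))u(t),\quad x(0)=x_0,\qquad y(t)=c(x(t)),
\end{equation}
with $f_0\colon\R^d\to\R^d$, $f\colon\R^d\to\R^{d\times m}$ and $c\colon\R^d\to\R^p$. The controls belong to
\[
\cU=\{u\in L^2([0,T];\R^m):\|u\|_{L^2}\le R\}
\]
and are extended by zero to $\R$. We write $x(t;u)$ and $y(t;u)$ for the state and the output. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. We call \eqref{sys} \emph{admissible} if $f_0$ and $f$ are locally Lipschitz, $c$ is $1$-Lipschitz, $\|x_0\|\le L$ and
\begin{align}
2\langle x-z,f_0(x)-f_0(z)\rangle+\|f(x)-f(z)\|_F^2&\le L\|x-z\|^2,\label{mono}\\
2\langle x,f_0(x)\rangle+\|f(x)\|_F^2&\le L(1+\|x\|^2)\label{growth}
\end{align}
for all $x,z\in\R^d$. These are the two one-sided conditions of \cite{RW}. They remain valid if an arbitrarily large skew-symmetric or negative semidefinite linear term is added to $f_0$. We set
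\[
\beta=1+\|f_0(x_0)\|.
\]
Throughout, $\cC$ denotes constants that depend only on $L,R,T$ and may change from line to line.

Let $r(\varepsilon)$ be the smallest order $r\ge0$ of a real bilinear system
\begin{equation}\label{bil}
\dot S(t)=A_0S(t)+\sum_{i=1}^mA_iS(t)u_i(t),\quad S(0)=s_0\in\R^r,\qquad y_S(t)=CS(t),
\end{equation}
with $\|y(t;u)-y_S(t;u)\|\le\varepsilon$ for all $t\in[0,T]$ and $u\in\cU$. Our main result, Theorem \ref{main}, states that every admissible system satisfies
\[
r(\varepsilon)\le\exp\Big(\cC\varepsilon^{-2}\big(\log^2(1/\varepsilon)+\log\beta\big)\Big),\qquad0<\varepsilon\le\tfrac12 .
\]
Together with the lower bound in Theorem \ref{lower}, this gives
\[
\sup r(\varepsilon)=\exp\big(\varepsilon^{-2+o(1)}\big)\qquad\text{as }\varepsilon\to0,
\]
where the supremum is over all admissible systems with $\|f_0(x_0)\|\le L$ and all $d,m,p$. These are existence and complexity statements. We do not provide an efficient algorithm for finding the model.

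The proof has three stages. We first add noise of size about $\varepsilon$ along the control directions. The law of the state then solves a bilinear partial differential equation, whose Volterra series can be cut after about $\varepsilon^{-2}$ terms. Secondly, the damping mentioned above makes each Volterra term a cascade of linear systems with controlled Hilbert--Schmidt norms. Both stages are carried out in Section \ref{secFP}, after preparations in Section \ref{secfound}. Finally, Section \ref{secMOR} replaces every member of the cascade by finitely many oscillators. Lower bounds and an example follow in Section \ref{seclower}.

\section{Foundations and stochastic comparison}\label{secfound}

Since no derivative of the vector fields enters our constants, we can pass to a smooth setting.

\begin{lem}[Regularization]\label{reg}
For every admissible system and every $\eta>0$, there is a system with the same $d,m,p,x_0$ whose output differs from $y-c(0)$ by at most $\eta$ on $[0,T]\times\cU$ and which has the following properties. Its maps $f_0,f,c$ are smooth and periodic in each coordinate, \eqref{mono} holds, $\|f_0(x_0)\|\le\beta$, the map $c$ is bounded by $\cC$ and $\cC$-Lipschitz, and
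\begin{equation}\label{energy}
\int_0^{T+1}\|f(x(t;u))\|_F^2\dd t\le\cC,\qquad u\in\cU .
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

In the rest of this section and in Section \ref{secFP}, we work with such a regularized system and keep the value of $\beta$. For $u=0$, condition \eqref{mono} gives $\frac{\mathrm d}{\mathrm dt}\|x-x_0\|^2\le L\|x-x_0\|^2+2\beta\|x-x_0\|$. Consequently,
\begin{equation}\label{slow}
\|x(t;0)-x_0\|\le\cC\beta t,\qquad0\le t\le1 .
\end{equation}
We compare \eqref{sys} with It\^o equations
\begin{equation}\label{sde}
\mathrm dX_t=\big(f_0(X_t)+g(X_t)u(t)\big)\dd t+G(X_t)\dd W_t
\end{equation}
on $\R^d$. Here, $W$ is a standard Wiener process and $g,G$ are matrix-valued maps with
\begin{equation}\label{gG}
\|g(x)-g(z)\|_F\le5\|f(x)-f(z)\|_F,\qquad\|G(x)-G(z)\|_F^2\le\tfrac18\|f(x)-f(z)\|_F^2 .
\end{equation}

\begin{lem}\label{comp}
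Let $u\in\cU$ and $0\le t-s\le T+1$, and assume \eqref{gG}.
\begin{itemize}
\item[(a)] Two solutions $X,X'$ of \eqref{sde} with the same $W$ satisfy
\[
\E\|X_t-X_t'\|^2\le e^{L(t-s)+50\|u\|_{L^2}^2}\,\E\|X_s-X_s'\|^2 .
\]
\item[(b)] If $x$ solves the differential equation in \eqref{sys} on $[s,t]$, then
\begin{multline*}
\E\|X_t-x(t)\|^2+\E\int_s^t\|f(X_v)-f(x(v))\|_F^2\dd v\\
\le\cC\,\E\|X_s-x(s)\|^2+\cC\int_s^t\big(\|G\|_F^2+\|g-f\|_F^2\big)(x(v))\dd v .
\end{multline*}
\end{itemize}
\end{lem}
\begin{proof}
For (a), put $\Delta=X-X'$ and $a=\|f(X)-f(X')\|_F$. By \eqref{mono} and \eqref{gG}, the It\^o drift of $\|\Delta\|^2$ is at most
\[
L\|\Delta\|^2-a^2+10a\|u\|\|\Delta\|+\tfrac18a^2\le(L+50\|u\|^2)\|\Delta\|^2 .
\]
For (b), put $\Delta=X-x$ and $a=\|f(X)-f(x)\|_F$. We have $\|g(X)-f(x)\|_F\le5a+\|(g-f)(x)\|_F$ and $\|G(X)\|_F^2\le\frac14a^2+2\|G(x)\|_F^2$. Hence the drift is at most
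\[
(L+51\|u\|^2)\|\Delta\|^2-\tfrac14a^2+\|(g-f)(x)\|_F^2+2\|G(x)\|_F^2 .
\]
Both claims follow by taking expectations and applying Gronwall's lemma.
\end{proof}

Our assumptions provide no uniform pointwise bound on $f$ along trajectories. The next lemma serves as a substitute.

\begin{lem}\label{tail}
There is $\cC_1=\cC_1(L,R,T)$ such that, for $0<\delta\le\frac14$ and $K(\delta)=\beta\exp(\cC_1\delta^{-2})$,
\[
\int_0^T\|f(x(t;u))\|_F^2\,\mathbf 1_{\{\|f(x(t;u))\|_F>K(\delta)\}}\dd t\le\cC\delta^2,\qquad u\in\cU .
\]
\end{lem}
\begin{proof}
Let $s$ be uniformly distributed on $[0,\delta/\beta]$ and independent of $W$. Let $X^u$ solve \eqref{sde} with $g=f$, $G=\delta f$ and $X^u_{-s}=x_0$. Conditionally on $s$, we apply Lemma \ref{comp}(b) on $[-s,0]$ with the trajectory $x(\cdot+s;0)$. By \eqref{energy} and \eqref{slow}, this gives $\E\|X_0^u-x_0\|^2\le\cC\delta^2$. A second application on $[0,T]$ yields
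\begin{equation}\label{fclose}
\E\int_0^T\|f(X_t^u)-f(x(t;u))\|_F^2\dd t\le\cC\delta^2 .
\end{equation}
Let $Y$ solve the same stochastic equation with $u=0$ and $Y_0=x_0$. Averaging over $s$, and using Lemma \ref{comp}(b) and \eqref{energy} once more, we obtain
\[
\E\|f(X_t^0)\|_F^2\le\frac\beta\delta\,\E\int_0^{T+1}\|f(Y_v)\|_F^2\dd v\le\frac{\cC\beta}\delta,\qquad t\in[0,T].
\]
The process $X^u$ arises from $X^0$ by shifting $W$ by $\delta^{-1}\int_0^\cdot u$. The corresponding Girsanov density has second moment at most $e^{R^2/\delta^2}$. With $K=K(\delta)$, the inequalities of Cauchy--Schwarz and Markov give
\[
\mathbb P\big(\|f(X_t^u)\|_F>K/2\big)\le e^{R^2/(2\delta^2)}\Big(\frac{4\cC\beta}{\delta K^2}\Big)^{1/2}\le\frac12
\]
if $\cC_1$ is large enough. Whenever $\|f(x(t;u))\|_F>K$, it follows that
\[
\E\|f(X_t^u)-f(x(t;u))\|_F^2\ge\tfrac18\|f(x(t;u))\|_F^2 .
\]
Now \eqref{fclose} proves the claim.
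\end{proof}

\section{Approximation by a damped Fokker--Planck equation}\label{secFP}

The outputs of \eqref{sys} and \eqref{bil} depend continuously on $u\in L^2$. It therefore suffices to prove error bounds for controls $u\in\cU$ that are smooth with compact support in $(0,T)$. We assume this in the present section.

\subsection{Construction and approximation error}

Let $0<\varepsilon\le e^{-16}$ and $\ell=\log(1/\varepsilon)$. Let $J$ be the largest integer with $2^J\varepsilon\le1/40$. For $j=0,\dots,J$, we set
\begin{equation}\label{par}
\tau=\varepsilon/\beta,\quad\kappa=\varepsilon^4\tau,\quad\sigma_j=2^j\varepsilon,\quad\delta_j=2^{-j}\ell^{-1/2},\quad K_j=K(\delta_j)=\beta\exp(\cC_14^j\ell).
\end{equation}
We split $f$ according to its size, since Lemma \ref{tail} allows for more noise where $f$ is large. Choose a smooth non-increasing function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. The maps $\Theta_j(M)=\chi(\|M\|_F/K_j)M$ are smooth and $5$-Lipschitz. With $\Theta_{-1}=0$, define
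\[
f^{(j)}=(\Theta_j-\Theta_{j-1})\circ f,\quad g=\sum_{j=0}^Jf^{(j)}=\Theta_J\circ f,\quad G=\big(\sigma_0f^{(0)},\dots,\sigma_Jf^{(J)},\varepsilon d^{-1/2}I_d\big).
\]
Then $\|f^{(j)}\|_F\le\min\{2K_j,\|f\|_F\}$, and \eqref{gG} holds because $100\sum_j\sigma_j^2\le1/12$. For $j\ge1$, the map $f^{(j)}$ vanishes where $\|f\|_F\le K_{j-1}$. Moreover, $\|g-f\|_F\le\|f\|_F\mathbf 1_{\{\|f\|_F>K_J\}}$. Thus, \eqref{energy} and Lemma \ref{tail} give
\begin{equation}\label{small}
\int_0^T\big(\|G\|_F^2+\|g-f\|_F^2\big)(x(t;u))\dd t\le\cC\Big(\varepsilon^2+\sum_{j=1}^J\sigma_j^2\delta_{j-1}^2+\delta_J^2\Big)\le\cC\varepsilon^2 .
\end{equation}
Here, we used $\sigma_j^2\delta_{j-1}^2=4\varepsilon^2/\ell$, $J\le2\ell$ and $2^{-J}\le80\varepsilon$.

All coefficients are periodic, so we regard them as functions on a flat torus. The operator
\[
\mathcal A\psi=\langle f_0,\nabla\psi\rangle+\tfrac12\operatorname{tr}(GG^\top\nabla^2\psi)
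\]
is uniformly elliptic with smooth coefficients. Hence the parabolic initial value problems below have smooth solutions. Let $\mathcal P_t$ be the Markov semigroup of $\mathcal A$. Let $\nu_0$ be the law on the torus of $x_0+\varepsilon d^{-1/2}Z$, where $Z$ is standard normal. We introduce the probability measures
\[
\mu=\int_0^\infty e^{-t}\nu_0\mathcal P_t\dd t,\qquad\nu=\frac1\tau\int_0^\tau\nu_0\mathcal P_t\dd t .
\]
Both have smooth positive densities. Their definitions imply
\begin{equation}\label{mu}
\mu\mathcal P_t\le e^t\mu,\qquad\int\mathcal A\psi\dd\mu=\int\psi\dd\mu-\int\psi\dd\nu_0,\qquad b:=\frac{\mathrm d\nu}{\mathrm d\mu}\le\frac e\tau .
\end{equation}
The damping is given by the Langevin operator $\mathcal D=\Delta+\langle\nabla\log\mu,\nabla\rangle$, where $\mu$ also denotes its density. We only use the identity $\int\phi\,\mathcal D\psi\dd\mu=-\int\langle\nabla\phi,\nabla\psi\rangle\dd\mu$. For $z\in\mathbb C^{J+1}$, let
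\[
\mathcal L_z(t)=\mathcal A+\kappa\mathcal D+\sum_{j=0}^Jz_j\langle f^{(j)}u(t),\nabla\rangle .
\]
In this section, a star denotes the transpose with respect to the pairing $\int\rho\psi\dd\mu$. For $s\in[-\tau,0]$, let $\rho^s$ solve $\partial_t\rho^s=\mathcal L_z(t)^*\rho^s$ with $\rho^s(s)=b$. Our approximation of the output is the value at $z=\mathbf 1=(1,\dots,1)$ of
\[
F(t,z)=\frac1\tau\int_{-\tau}^0\int c\,\rho^s(t)\dd\mu\dd s,\qquad t\in[0,T].
\]

\begin{prop}\label{FPerror}
We have $\|F(t,\mathbf 1)-y(t;u)\|\le\cC\varepsilon$ for all $t\in[0,T]$.
\end{prop}
\begin{proof}
Fix $s\in[-\tau,0]$ and write $\rho=\rho^s$ for $z=\mathbf 1$. At each time, $\rho$ is a positive probability density with respect to $\mu$.

\textbf{Step 1:} We estimate the dissipation of the entropy $H=\int\rho\log\rho\dd\mu\ge0$. The chain rule gives
\[
\dot H=\int\rho\,\mathcal L_{\mathbf 1}\log\rho\dd\mu
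=\int\Big(\mathcal A\rho-\frac{\|G^\top\nabla\rho\|^2}{2\rho}-\kappa\frac{\|\nabla\rho\|^2}\rho+\langle gu,\nabla\rho\rangle\Big)\dd\mu .
\]
By \eqref{mu}, we have $\int\mathcal A\rho\dd\mu\le1$ and $H(s)\le\log(e/\tau)$. Furthermore,
\[
\langle gu,\nabla\rho\rangle\le\sum_{j=0}^J\Big(\frac{\sigma_j^2\|f^{(j)\top}\nabla\rho\|^2}{2\rho}+\frac{\|u\|^2\rho}{2\sigma_j^2}\Big)\le\frac{\|G^\top\nabla\rho\|^2}{2\rho}+\frac{\|u\|^2\rho}{\varepsilon^2}.
\]
It follows that
\begin{equation}\label{fisher}
\kappa\int_s^T\!\!\int\frac{\|\nabla\rho\|^2}\rho\dd\mu\dd v\le\log(e/\tau)+T+1+R^2\varepsilon^{-2}\le\frac{\cC\varepsilon^2}\kappa .
\end{equation}

\textbf{Step 2:} We remove the damping. Let $q\in\R^p$ be a unit vector, and let $\psi$ solve
\[
\partial_v\psi+\mathcal A\psi+\langle gu,\nabla\psi\rangle=0\quad\text{on }[s,t],\qquad\psi(t)=\langle q,c\rangle .
\]
Then $\psi(v,x)=\E[\langle q,c(X_t)\rangle\mid X_v=x]$ for the solution of \eqref{sde}. Lemma \ref{comp}(a) shows that $\|\nabla\psi\|\le\cC$. Since $\frac{\mathrm d}{\mathrm dv}\int\psi\rho\dd\mu=-\kappa\int\langle\nabla\psi,\nabla\rho\rangle\dd\mu$, the Cauchy--Schwarz inequality and \eqref{fisher} give
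\[
\Big|\int\langle q,c\rangle\rho(t)\dd\mu-\int\psi(s)\dd\nu\Big|
\le\cC\kappa\Big(\int_s^t\!\!\int\frac{\|\nabla\rho\|^2}\rho\dd\mu\dd v\Big)^{1/2}\le\cC\varepsilon .
\]

\textbf{Step 3:} We remove the noise. The integral $\int\psi(s)\dd\nu$ is an average of values $\E\langle q,c(X_t)\rangle$, where $X$ starts from $x_0+\varepsilon d^{-1/2}Z$ at some time in $[-2\tau,0]$. Up to time $0$, we compare $X$ with the uncontrolled trajectory that starts from $x_0$ at the same time. Lemma \ref{comp}(b), \eqref{small} and \eqref{slow} give $\E\|X_0-x_0\|^2\le\cC\varepsilon^2$. Applying Lemma \ref{comp}(b) and \eqref{small} on $[0,t]$ then gives $\E\|X_t-x(t;u)\|^2\le\cC\varepsilon^2$. As $c$ is $\cC$-Lipschitz, the claim follows by averaging over $s$ and maximizing over $q$.
\end{proof}

\subsection{Truncation of the Volterra series}

Let $\cS_t$ be the semigroup generated by $(\mathcal A+\kappa\mathcal D)^*$. On $I=[-1,T]$, we write $(\cS*h)(t)=\int_{-1}^t\cS_{t-s}h(s)\dd s$. Set $w_0=\tau^{-1}\mathbf 1_{[-\tau,0]}$ and $B_i^{(j)}=\langle f_i^{(j)},\nabla\rangle^*$, where $f_i^{(j)}$ is the $i$th column of $f^{(j)}$. For words $a$ over the alphabet $\{0,\dots,J\}$, define recursively
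\begin{equation}\label{words}
\rho_\emptyset=\cS*(bw_0),\qquad\rho_{aj}=\cS*\Big(\sum_{i=1}^mu_iB_i^{(j)}\rho_a\Big).
\end{equation}

\begin{lem}\label{volterra}
There is $\cC_2=\cC_2(L,R,T)$ with the following property. Let $\mathcal W$ be the set of words in which each letter $j$ occurs at most $n_j=\lceil\cC_2(\sigma_j^{-2}+\ell)\rceil$ times. Then
\[
\Big\|F(t,\mathbf 1)-\sum_{a\in\mathcal W}\int c\,\rho_a(t)\dd\mu\Big\|\le\varepsilon,\qquad t\in[0,T].
\]
\end{lem}
\begin{proof}
The parameter $z$ enters the lower-order terms of a uniformly parabolic equation linearly. Therefore, $F(t,\cdot)$ is entire. Differentiating the equation at $z=0$ and using Duhamel's formula identifies its Taylor coefficients. The coefficient of $z_0^{k_0}\cdots z_J^{k_J}$ is the sum of $\int c\rho_a(t)\dd\mu$ over all words $a$ containing each letter $j$ exactly $k_j$ times.

To estimate $F$, let $q\in\mathbb C^p$ be a unit vector and let $\phi$ solve $(\partial_v+\mathcal L_z)\phi=0$ with $\phi(t)=q^\top c$. Then
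\begin{align*}
(\partial_v+\mathcal L_{\operatorname{Re}z})|\phi|^2
&\ge\sum_j\Big(\sigma_j^2\|f^{(j)\top}\nabla\phi\|^2-2|\operatorname{Im}z_j|\,\|u\|\,|\phi|\,\|f^{(j)\top}\nabla\phi\|\Big)\\
&\ge-\|u\|^2|\phi|^2\sum_j(\operatorname{Im}z_j)^2\sigma_j^{-2}.
\end{align*}
We have $\int q^\top c\,\rho^s(t)\dd\mu=\int\phi(s)\dd\nu$. The maximum principle therefore yields
\begin{equation}\label{entire}
\|F(t,z)\|\le\cC\exp\Big(\frac{R^2}2\sum_j(\operatorname{Im}z_j)^2\sigma_j^{-2}\Big).
\end{equation}
Let $\Pi_j$ truncate a power series to degree at most $n_j$ in $z_j$. We use
\[
1-\Pi_0\cdots\Pi_J=\sum_{j=0}^J(1-\Pi_j)\Pi_{j+1}\cdots\Pi_J .
\]
In the $j$th term, fix $z_0=\dots=z_{j-1}=1$ and apply Cauchy's estimates on $|z_j|=\dots=|z_J|=2$. By \eqref{entire} and $\sum_{i\ge j}\sigma_i^{-2}\le\frac43\sigma_j^{-2}$, this term contributes at most
\[
\cC\exp(3R^2\sigma_j^{-2})\,2^{-n_j}\,2^{J-j}
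\]
at $z=\mathbf 1$. Since $2^J\le e^\ell$, the sum of these bounds is at most $\varepsilon$ if $\cC_2$ is large enough.
\end{proof}

\subsection{An energy estimate in a negative Sobolev norm}

Let $\|\cdot\|_0$ be the norm of $L^2(\mu)$, and let
\[
\|\psi\|_1^2=\int\big(|\psi|^2+\|\nabla\psi\|^2\big)\dd\mu,\qquad
\|\rho\|_{-1}=\sup_{\|\psi\|_1\le1}\Big|\int\rho\psi\dd\mu\Big|=\|(1-\mathcal D)^{-1}\rho\|_1 .
\]
These are Hilbert norms. We write $\langle\cdot,\cdot\rangle_1$ for the inner product of $\|\cdot\|_1$, and $H^{-1}(\mu)$ for the completion of the smooth functions under $\|\cdot\|_{-1}$.

\begin{prop}\label{negative}
Let $\gamma=(L+3)/2$. The family $\cS_t$ extends to a strongly continuous semigroup on $H^{-1}(\mu)$, and
\begin{align*}
\|\cS_t\rho\|_{-1}&\le e^{\gamma t}\|\rho\|_{-1},&\int_0^{T+1}\|\cS_t\rho\|_0^2\dd t&\le\frac\cC\kappa\|\rho\|_{-1}^2,\\
\sum_{i=1}^m\|B_i^{(j)}\rho\|_{-1}^2&\le4K_j^2\|\rho\|_0^2,&\Big\|\int c\rho\dd\mu\Big\|&\le\cC\|\rho\|_{-1}.
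\end{align*}
\end{prop}
\begin{proof}
It suffices to consider smooth real functions. We apply Lemma \ref{comp}(a) with $u=0$ to the initial states $x$ and $x+h$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
|\mathcal P_t\psi(x+h)-\mathcal P_t\psi(x)|\le e^{Lt/2}\big(\mathcal P_t\|\nabla\psi\|^2(x)\big)^{1/2}\|h\|+O(\|h\|^2).
\]
Thus, $\|\nabla\mathcal P_t\psi\|^2\le e^{Lt}\mathcal P_t\|\nabla\psi\|^2$. Together with $(\mathcal P_t\psi)^2\le\mathcal P_t\psi^2$ and \eqref{mu}, this shows $\|\mathcal P_t\psi\|_1^2\le e^{(L+1)t}\|\psi\|_1^2$. Differentiating at $t=0$, we find
\[
2\langle\psi,\mathcal A\psi\rangle_1\le(L+1)\|\psi\|_1^2 .
\]
Now let $\rho(t)=\cS_t\rho(0)$ and $\psi=(1-\mathcal D)^{-1}\rho$. Then $\mathcal D\psi=\psi-\rho$, and hence
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|\rho\|_{-1}^2=2\int\rho\,(\mathcal A+\kappa\mathcal D)\psi\dd\mu
&=2\langle\psi,\mathcal A\psi\rangle_1+2\kappa\|\rho\|_{-1}^2-2\kappa\|\rho\|_0^2\\
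&\le2\gamma\|\rho\|_{-1}^2-2\kappa\|\rho\|_0^2 .
\end{align*}
Integration proves the first two estimates, and the semigroup extends by density. By duality, $\|B_i^{(j)}\rho\|_{-1}^2\le\int\rho^2\|f_i^{(j)}\|^2\dd\mu$. Summing over $i$ gives the third estimate. The last one holds since $\|\langle q,c\rangle\|_1\le\cC$ for all unit vectors $q$.
\end{proof}

\section{MOR without bounds on the generator}\label{secMOR}

\subsection{Compression of a cascade}\label{seccascade}

Let $\cV\subset\cH$ be separable complex Hilbert spaces with continuous embedding. Let $\cS$ be a strongly continuous semigroup on $\cH$ that maps $\cH$ into $\cV$ for $t>0$ and satisfies
\begin{equation}\label{abstract}
\|\cS_tx\|_\cH\le e^{\gamma t}\|x\|_\cH,\qquad\int_0^{T'}\|\cS_tx\|_\cV^2\dd t\le\|x\|_\cH^2,\qquad T'=T+1 .
\end{equation}
Minkowski's inequality gives
\begin{equation}\label{mink}
\|\cS*h\|_{L^2(I;\cV)}\le\|h\|_{L^1(I;\cH)},\qquad\|\cS*h\|_{L^\infty(I;\cH)}\le\cC\|h\|_{L^1(I;\cH)}.
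\end{equation}
From now on, a star denotes the Hilbert space adjoint, and $\HS$ stands for Hilbert--Schmidt. A \emph{diagonal system} of order $r$ with input $w\in L^2(I;\mathbb C^q)$ is an equation
\[
\dot\xi=\Omega\xi+Mw,\qquad\xi(-1)=0,
\]
with a diagonal matrix $\Omega\in\mathbb C^{r\times r}$ and $M\in\mathbb C^{r\times q}$. In the next two lemmas, $0<\delta\le1$, and $E\colon\mathbb C^q\to\cH$ is linear with $\|E\|_\HS\le1$.

\begin{lem}\label{lemA}
There are a diagonal system of order $r\le\delta^{-4}$ and a linear map $O\colon\mathbb C^r\to\cV$ with $\|O\|_\HS\le1$ such that, for all $w$,
\[
\sup_{t\in I}\|\xi(t)\|\le\|w\|_{L^2},\qquad\|\cS*(Ew)-O\xi\|_{L^2(I;\cV)}\le\cC\delta\|w\|_{L^2}.
\]
\end{lem}
\begin{proof}
For $l\in\mathbb Z$, put $\omega_l=2\pi l/T'$ and $e_l(s)=e^{\ii\omega_ls}/\sqrt{T'}$. By \eqref{abstract}, there is a Fourier expansion
\[
\cS_sE=\sum_le_l(s)E_l\quad\text{in }L^2\big([0,T'];\HS(\mathbb C^q,\cV)\big),\qquad\sum_l\|E_l\|_\HS^2\le1 .
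\]
Take singular value decompositions $E_l=\sum_k\lambda_{lk}g_{lk}v_{lk}^*$ and keep the pairs $(l,k)$ with $\lambda_{lk}>\delta^2$. There are at most $\delta^{-4}$ of them. For these pairs, we set
\[
\xi_{lk}(t)=\int_{-1}^te_l(t-s)v_{lk}^*w(s)\dd s,\qquad O\xi=\sum\lambda_{lk}g_{lk}\xi_{lk}.
\]
This is a diagonal system, and $\|O\|_\HS\le1$. The functions $\overline{e_l}v_{lk}$ are orthonormal in $L^2([0,T'];\mathbb C^q)$. Hence Bessel's inequality gives the bound on $\xi$.

Let $R_l$ be the discarded part of $E_l$. Its operator norm is at most $\delta^2$, so that $\sum_l\|R_l\|^4\le\delta^4$. On $I$, the error $\cS*(Ew)-O\xi$ is the convolution of $w$, extended by zero, with $\mathbf 1_{[0,T']}\sum_le_lR_l$. By H\"older's inequality, the Fourier transform of this kernel at any $\omega\in\R$ has operator norm at most
\[
\sum_l\frac{\cC\|R_l\|}{1+|\omega-\omega_l|}\le\cC\Big(\sum_l\|R_l\|^4\Big)^{1/4}\le\cC\delta .
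\]
Plancherel's theorem finishes the proof.
\end{proof}

The last member of a cascade must be approximated uniformly in time. For this, we use two classical results. By Sz.-Nagy's dilation theorem \cite[Theorem I.8.1]{SzN}, a strongly continuous contraction semigroup on $\cH$ has the form $\iota^*\int_\R e^{\ii\omega t}\Lambda(\mathrm d\omega)\,\iota$. Here, $\iota$ is an isometry into another Hilbert space and $\Lambda$ is a projection-valued measure on that space. By Maurey's lemma \cite{Pisier}, \cite[Lemma 1]{Barron}, if a subset of a Hilbert space is bounded in norm by $\alpha$, then every point of its closed convex hull is within $2\alpha/\sqrt r$ of a convex combination of $r$ of its elements.

\begin{lem}\label{lemB}
There are a diagonal system of order $r\le2\delta^{-4}$ and a linear map $O\colon\mathbb C^r\to\cH$ such that, for all $w$,
\[
\|\cS*(Ew)-O\xi\|_{L^\infty(I;\cH)}\le\cC\delta\|w\|_{L^2}.
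\]
\end{lem}
\begin{proof}
The operator $v\mapsto\int_0^{T'}\cS_sEv(s)\dd s$ from $L^2$ to $\cH$ has Hilbert--Schmidt norm at most $\cC$. Let $\Pi$ project onto its leading $\lfloor\delta^{-2}\rfloor$ left singular vectors, or onto its range if the rank is smaller. Then
\[
\|(1-\Pi)(\cS*(Ew))(t)\|_\cH\le\cC\delta\|w\|_{L^2},\qquad t\in I .
\]
The dilation theorem, applied to $e^{-\gamma s}\cS_s$, gives
\[
\Pi\cS_sE=\int_\R e^{(\gamma+\ii\omega)s}\,\mathfrak m(\mathrm d\omega),\qquad\mathfrak m(D)=\Pi\iota^*\Lambda(D)\iota E .
\]
The measure $\mathfrak m$ takes values in a finite-dimensional space of operators. For a Borel partition $(D_k)$ of $\R$, the nuclear norms satisfy
\[
\sum_k\|\mathfrak m(D_k)\|_{\mathrm{nuc}}\le\sum_k\|\Lambda(D_k)\iota\Pi\|_\HS\|\Lambda(D_k)\iota E\|_\HS\le\|\Pi\|_\HS\|E\|_\HS\le\delta^{-1}.
\]
Thus, $\mathfrak m$ has a density of nuclear norm one with respect to a positive measure of mass at most $\delta^{-1}$. Each value of this density is a convex combination of operators $gv^*$ with unit vectors $g,v$. Therefore, the kernel $s\mapsto\Pi\cS_sE$ lies in the closed convex hull, in $L^2([0,T'];\HS)$, of the kernels
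\[
s\mapsto\delta^{-1}e^{(\gamma+\ii\omega)s}gv^*,\qquad\omega\in\R,\quad\|g\|_\cH\le1,\quad\|v\|\le1 .
\]
Their norms are at most $\cC/\delta$. By Maurey's lemma, a combination of $\lceil\delta^{-4}\rceil$ of them approximates our kernel within $\cC\delta$. Each of them is realized by one scalar equation. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{cascade}
Let $\|b\|_\cH\le1$, and let $w_0$ be a scalar function supported in $[-1,0]$ with $\|w_0\|_{L^2}\le1$. For $l=1,\dots,k$, let $B_1^l,\dots,B_m^l\colon\cV\to\cH$ be linear with $\sum_i\|B_i^lx\|_\cH^2\le\|x\|_\cV^2$. Given a control $u$, define
\[
\zeta_l=\cS*h_l,\qquad h_0=bw_0,\qquad h_l=\sum_{i=1}^mu_iB_i^l\zeta_{l-1}.
\]
For $0<\delta\le1$, there is a complex bilinear system on $[0,T]$ of order at most $2(k+1)\delta^{-4}$ with an $\cH$-valued linear output that differs from $\zeta_k(t)$ by at most $\cC(k+1)\delta$, for all $t\in[0,T]$ and all $u$ with $\|u\|_{L^2}\le1$.
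\end{prop}
\begin{proof}
We start with $E_0=b$, regarded as a map $\mathbb C\to\cH$. Suppose that $E_l$ and $w_l$ are defined for some $l<k$. Let $\xi_l$ and $O_l$ be given by Lemma \ref{lemA} for the operator $E_l$ and the input $w_l$. We set
\[
w_{l+1}=u\otimes\xi_l,\qquad E_{l+1}=\big(B_1^{l+1}O_l,\dots,B_m^{l+1}O_l\big).
\]
Then $E_{l+1}w_{l+1}=\sum_iu_iB_i^{l+1}O_l\xi_l$. By induction, $\|E_l\|_\HS\le1$ and $\|w_l\|_{L^2}\le1$ for all $l$. The errors $a_l=\|h_l-E_lw_l\|_{L^1(I;\cH)}$ satisfy $a_0=0$. The Cauchy--Schwarz inequality, \eqref{mink} and Lemma \ref{lemA} give
\[
a_{l+1}\le\|\zeta_l-O_l\xi_l\|_{L^2(I;\cV)}\le a_l+\cC\delta .
\]
In the last stage, we obtain $\xi_k$ and $O_k$ from Lemma \ref{lemB}. By \eqref{mink},
\[
\|\zeta_k-O_k\xi_k\|_{L^\infty(I;\cH)}\le\cC a_k+\cC\delta\le\cC(k+1)\delta .
\]
On $[0,T]$, the vector $(\xi_0,\dots,\xi_k)$ solves the bilinear system
\[
\dot\xi_0=\Omega_0\xi_0,\qquad\dot\xi_l=\Omega_l\xi_l+M_l(u\otimes\xi_{l-1}),\quad l=1,\dots,k .
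\]
Neither its matrices nor its state at time $0$ depend on $u$.
\end{proof}

\subsection{The dimension-free order bound}

\begin{them}[Dimension-free bilinearization]\label{main}
There is a constant $\cC=\cC(L,R,T)$ such that every admissible system, with arbitrary $d,m,p$, satisfies
\[
r(\varepsilon)\le\exp\Big(\cC\varepsilon^{-2}\big(\log^2(1/\varepsilon)+\log(1+\|f_0(x_0)\|)\big)\Big),\qquad0<\varepsilon\le\tfrac12 .
\]
\end{them}
\begin{proof}
After a change of constants, it suffices to reach the accuracy $\cC\varepsilon$ for $\varepsilon\le e^{-16}$. We apply Lemma \ref{reg} with $\eta=\varepsilon$. The constant $c(0)$ is restored by one additional state. By Proposition \ref{FPerror} and Lemma \ref{volterra}, it remains to approximate $\sum_{a\in\mathcal W}\int c\rho_a(t)\dd\mu$.

Let $\cH=H^{-1}(\mu)$. Let $\cV=L^2(\mu)$ with the norm $(\kappa/\cC)^{1/2}\|\cdot\|_0$, where $\cC$ is the constant of Proposition \ref{negative}. Then \eqref{abstract} holds, and $\cS_t\cH\subset\cV$ for $t>0$ by parabolic smoothing. In \eqref{words}, we divide $b$, $w_0$, $u$ and $B_i^{(j)}$ by $e/\tau$, $\tau^{-1/2}$, $R$ and $\cC K_j\kappa^{-1/2}$, respectively. This shows that every $\rho_a$, $a\in\mathcal W$, is a constant multiple of a cascade as in Proposition \ref{cascade}. Its length is at most $n$ and the multiple is at most $\Gamma$, where
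\[
n=\sum_{j=0}^Jn_j\le\cC\varepsilon^{-2},\qquad\Gamma=e\tau^{-3/2}\prod_{j=0}^J\big(\cC K_j\kappa^{-1/2}\big)^{n_j}.
\]
From \eqref{par}, $J\le2\ell$ and $4^J\le\varepsilon^{-2}$, we obtain
\[
\log\Gamma\le\cC\sum_{j=0}^J\big(4^{-j}\varepsilon^{-2}+\ell\big)\big(4^j\ell+\log\beta\big)\le\cC\varepsilon^{-2}(\ell^2+\log\beta).
\]
Moreover, $|\mathcal W|\le(J+2)^n$. We apply Proposition \ref{cascade} to each word with
\[
\delta=\frac{\varepsilon}{(n+1)\Gamma|\mathcal W|}.
\]
We then form the direct sum of the resulting systems, add their rescaled outputs and apply the map $\rho\mapsto\int c\rho\dd\mu$. By Proposition \ref{negative}, this map has norm at most $\cC$ on $\cH$. The total error is therefore at most $\cC\varepsilon$. Finally, we split the state into real and imaginary parts and keep the real part of the output. This gives a system \eqref{bil} of order at most $1+4(n+1)|\mathcal W|\delta^{-4}$, which has the asserted size.
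\end{proof}

\begin{remark}
If $\|f(x)\|_F\le L$ for all $x$, the regularization in Appendix \ref{app} preserves this bound. We may then take $J=0$, $f^{(0)}=f$ and $K_0=L$. The same proof gives $r(\varepsilon)\le\exp(\cC\varepsilon^{-2}\log(\beta/\varepsilon))$. We do not know whether the factors $\log(1/\varepsilon)$ can be removed completely.
\end{remark}

\subsection{Reduced signature models attain the bound}

We recall the time-limited BT of \cite[Section 4]{RW}. For a system \eqref{bil}, let $\Phi$ solve $\mathrm d\Phi=A_0\Phi\dd t+\sum_{i=1}^mA_i\Phi\dd W_i$, starting from the identity matrix. For square-integrable scalar processes $h$ on $[0,T]$ and vectors $x$, put
\[
\mathcal Rh=\E\int_0^T\Phi(t)s_0h(t)\dd t,\qquad\mathcal Ox=C\Phi(\cdot)x .
\]
By It\^o's formula, the Gramians of \cite{RW} are $P=\mathcal R\mathcal R^*$ and $Q=\mathcal O^*\mathcal O$. Let $U\Sigma V^*$ be the leading part of rank $k$ of a singular value decomposition of $\mathcal O\mathcal R$. The reduced model of order $k$ has the coefficients
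\begin{equation}\label{BT}
\Sigma^{-1/2}U^*\mathcal OA_i\mathcal RV\Sigma^{-1/2},\qquad\Sigma^{-1/2}U^*\mathcal Os_0,\qquad C\mathcal RV\Sigma^{-1/2}.
\end{equation}
This is the square-root form of BT, which also applies to singular Gramians.

For a word $w=i_1\cdots i_l$ over $\{0,\dots,m\}$, write $A_w=A_{i_l}\cdots A_{i_1}$. The \emph{signature model} of level $N$ is the system \eqref{bil} in which the vectors $A_ws_0$, $|w|\le N$, form the canonical basis and $A_ws_0=0$ for $|w|>N$. Its state is the truncated signature of $(t,\int_0^tu)$, see \cite[Proposition 2.6]{RW}. Only its output matrix $C$ is free.

\begin{them}\label{sigBT}
Consider an admissible system and $\varepsilon>0$ with $k=r(\varepsilon)\ge1$. There are a level $N$ and an output matrix $C$ such that the reduction \eqref{BT} of the signature model to order $k$ is well defined and approximates $y$ within $2\varepsilon$ on $[0,T]\times\cU$.
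\end{them}
\begin{proof}
Take a bilinear system of order $k$ and accuracy $\varepsilon$, and mark its data by hats. The matrix $Z(t)=\E[\hat\Phi(t)^\top\hat C^\top\hat C\hat\Phi(t)]$ solves
\[
\dot Z=\hat A_0^\top Z+Z\hat A_0+\sum_{i=1}^m\hat A_i^\top Z\hat A_i .
\]
If $x\in\ker\hat Q$, then $Zx=0$ on $[0,T]$. From $x^\top\dot Zx=0$ we get $Z\hat A_ix=0$ for $i\ge1$, and then $\dot Zx=0$ gives $Z\hat A_0x=0$. Thus, $\ker\hat Q$ is an invariant subspace contained in $\ker\hat C$. It is trivial, since otherwise the quotient system would have a smaller order. The transposed argument shows that $\hat P$ is positive definite. Hence $\hat{\mathcal O}\hat{\mathcal R}$ has rank $k$.

Choose $C$ such that $CA_ws_0=\hat C\hat A_w\hat s_0$ for $|w|\le N$. We have $\Phi=\sum_wI_wA_w$ with iterated It\^o integrals $I_w$, whose norms as square-integrable processes are at most $\cC^{|w|+1}/\sqrt{|w|!}$. Consequently, $\mathcal O\mathcal R$, $\mathcal OA_i\mathcal R$, $\mathcal Os_0$ and $C\mathcal R$ are absolutely convergent series in these integrals with coefficients $CA_ws_0$. The coefficients grow at most exponentially in $|w|$, uniformly in $N$. As $N\to\infty$, all four objects therefore converge in norm to their hatted versions. Along a subsequence, $U,\Sigma,V$ converge to a singular value decomposition of $\hat{\mathcal O}\hat{\mathcal R}$. The coefficients \eqref{BT} then converge to those of a system that is similar to the hatted one. The output of \eqref{bil} depends continuously on its coefficients, uniformly on $[0,T]\times\cU$, so a large $N$ has the desired property.
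\end{proof}

Theorem \ref{sigBT} asserts that a suitable $C$ exists. It makes no statement about the matrix obtained by the regression in \cite{RW}.

\section{Lower bounds and a large-scale example}\label{seclower}

\subsection{Optimality of the exponent}

We use the standard fact that Hadamard matrices are far from all matrices of low rank.

\begin{them}\label{lower}
For $0<\varepsilon\le1/16$, there is an admissible system with $m=p=1$, $x_0=0$, a skew-symmetric linear $f_0$ and a constant $f$, such that
\[
r(\varepsilon)\ge\frac14\exp\Big(\frac{R^2T}{2048\,\varepsilon^2}\Big).
\]
\end{them}
\begin{proof}
Let $K=\lfloor R^2T/(256\varepsilon^2)\rfloor\ge1$ and $\omega_k=4\pi k/T$. On $\mathbb C^{2K}\cong\R^{4K}$, consider
\[
\dot x_k=\ii\omega_kx_k+(2K)^{-1/2}u,\qquad x_k(0)=0,\qquad k=1,\dots,2K .
\]
Conditions \eqref{mono} and \eqref{growth} hold. For $\alpha,\alpha'\in\{-1,1\}^K$, define
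\[
u_{\alpha,\alpha'}(t)=R\sqrt{\frac2{KT}}\sum_{k=1}^K\Big(\alpha_k\cos(\omega_kt)\mathbf 1_{[0,T/2]}(t)+\alpha_k'\cos(\omega_{K+k}t)\mathbf 1_{(T/2,T]}(t)\Big).
\]
Orthogonality on both halves of $[0,T]$ gives $\|u_{\alpha,\alpha'}\|_{L^2}=R$ and
\[
x(T;u_{\alpha,\alpha'})=\frac{R\sqrt T}{4K}(\alpha,\alpha').
\]
By Hoeffding's inequality, a Hamming ball of radius $K/4$ contains at most $2^Ke^{-K/8}$ sign vectors. A greedy choice thus yields vectors $\alpha^1,\dots,\alpha^n$ with mutual Hamming distances at least $K/4$, where $n\ge\frac12e^{K/8}$ is a power of two. The $n^2$ states $x(T;u_{\alpha^i,\alpha^j})$ have mutual distances at least $2\theta$, where $\theta=R\sqrt T/(8\sqrt K)\ge2\varepsilon$. Let $H\in\{-1,1\}^{n\times n}$ be a Hadamard matrix. The assignment
\[
c\big(x(T;u_{\alpha^i,\alpha^j})\big)=\theta H_{ij}
\]
is $1$-Lipschitz. By McShane's theorem \cite{McShane}, it extends to a $1$-Lipschitz function on the state space.

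Suppose that \eqref{bil} has order $r$ and accuracy $\varepsilon$, and put $Y_{ij}=y_S(T;u_{\alpha^i,\alpha^j})$. The state $S(T/2)$ depends only on $i$, and the linear map from $S(T/2)$ to $y_S(T)$ depends only on $j$. Hence $Y$ has rank at most $r$. All singular values of $\theta H$ equal $\theta\sqrt n$. The Eckart--Young theorem gives
\[
\theta^2n(n-r)\le\|\theta H-Y\|_F^2\le n^2\theta^2/4 .
\]
It follows that $r\ge\frac34n\ge\frac38e^{K/8}$, which implies the claim.
\end{proof}

The state equation in Theorem \ref{main} is adapted to the given system. This cannot be avoided.

\begin{prop}\label{nouniv}
Let $m=1$, and let $\Psi\colon\cU\to\R^n$ be any map, for instance a truncated signature. There is an admissible linear system with $d=2$, $p=1$ and $x_0=0$ such that
\[
\sup_{u\in\cU}|y(T;u)-C\Psi(u)|>\tfrac14\qquad\text{for all }C\in\R^{1\times n}.
\]
\end{prop}
\begin{proof}
With $\omega_k$ as above, consider $\dot x=\ii\omega_kx+u$ on $\mathbb C$ with output $y_k=\operatorname{Re}x$. The controls $u_l=R\sqrt{2/T}\cos(\omega_l\,\cdot)$ belong to $\cU$. The value $y_k(T;u_l)$ equals $R\sqrt{T/2}\ge0.7$ for $k=l$ and $0$ otherwise. Suppose that, for every $k$, some $C_k$ has an error of at most $1/4$. Then the sequences $(C_k\Psi(u_l))_l$, $k\in\mathbb N$, are uniformly bounded and have mutual distances of at least $0.2$ in the supremum norm. This is impossible, since they lie in a space of dimension at most $n$.
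\end{proof}

\begin{remark}
Some dependence on $\|f_0(x_0)\|$ is also necessary. Let $d\ge5$ be prime, and let $e_0,\dots,e_{d-1}$ be the canonical basis of $\R^d$. Choose a skew-symmetric $A$ with $\|A\|\le2\pi d$ such that $e^{A/(2d)}$ is the cyclic shift. Put $f_0(x)=Ax$, $f=0$ and $x_0=e_0$. Let $c$ be $1$-Lipschitz with $c(e_j)=\frac12\cos(2\pi j^2/d)$. Quadratic Gauss sums have modulus $\sqrt d$. Hence the matrix with entries $y((j+k)/(2d))$, $0\le j,k<d$, has operator norm at most $\sqrt d/2$ and squared Frobenius norm at least $d^2/16$. The rank argument above gives $r(1/8)\ge3d/16$, while $\|f_0(x_0)\|\le2\pi d$.
\end{remark}

\subsection{Mesh-independent approximation of a reaction-diffusion equation}

\begin{bsp}
The finite difference model in \cite[Section 5.2]{RW} is
\[
\dot x=\mathsf Ax+x-x^{\circ3}+Bu_1+x^{\circ2}u_2,\qquad y=\exp\Big(\frac1d\sum_{j=1}^dx_j\Big).
\]
Here, $\mathsf A$ is the discrete Dirichlet Laplacian on the grid $\zeta_j=j/(d+1)$, powers are taken componentwise, $B_j=e^{\zeta_j}$ and $x_j(0)=\frac12\sin\zeta_j$. In the variable $x/\sqrt d$, conditions \eqref{mono} and \eqref{growth} hold with $L=e^2$ for every $d$. This follows from $\mathsf A\le0$ and $(a^2-b^2)^2\le2(a-b)(a^3-b^3)$. The rescaled trajectories stay in a ball of radius $\cC$, on which the output map is $\cC$-Lipschitz. After composing this map with the projection onto that ball and dividing it by $\cC$, the system is admissible.

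The initial profile does not vanish at $\zeta=1$. We multiply it by a smooth cut-off function that vanishes at $1$, equals one on $[0,1-\varepsilon^2]$ and has a second derivative of size $O(\varepsilon^{-4})$. This changes the rescaled initial state by at most $\cC\varepsilon$. By \eqref{mono}, the same is true for the output. The modified system has $\beta\le\cC\varepsilon^{-4}$. Theorem \ref{main} therefore gives
\[
r(\varepsilon)\le\exp\big(\cC\varepsilon^{-2}\log^2(1/\varepsilon)\big)
\]
for every mesh, although the norm of $\mathsf A$ grows like $d^2$.
\end{bsp}

\appendix
\section{Proof of Lemma \ref{reg}}\label{app}

\textbf{Step 1:} We mollify the vector fields. Suppose that \eqref{growth} holds along a trajectory with $L+1$ in place of $L$. Then
\[
\frac{\mathrm d}{\mathrm dt}\|x\|^2+\frac12\|f(x)\|_F^2\le(L+1)(1+\|x\|^2)+2\|u\|^2\|x\|^2 .
\]
Gronwall's lemma gives \eqref{energy} and a radius $\varrho=\varrho(L,R,T)$ with $\|x(t;u)\|\le\varrho-1$ on $[0,T+1]$. We convolve $f_0$ and $f$ with a smooth probability density supported near zero. By Jensen's inequality, \eqref{mono} is preserved. If the support is small enough, the new fields satisfy $\|f_0(x_0)\|\le\beta$, and they satisfy \eqref{growth} with $L+1$ on the ball of radius $\varrho$. Thus, their trajectories stay in this ball and obey \eqref{energy}. As the support shrinks, the trajectories converge to the original ones, uniformly on $[0,T]\times\cU$. This follows from Gronwall's lemma and the Lipschitz continuity of the original fields on the ball.

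\textbf{Step 2:} We make the fields compactly supported. For smooth fields, \eqref{mono} is equivalent to
\begin{equation}\label{point}
2\langle v,Df_0(x)v\rangle+\|Df(x)v\|_F^2\le L\|v\|^2,\qquad x,v\in\R^d .
\end{equation}
One direction follows by differentiation, the other by integration along segments and Jensen's inequality. Let $\varphi$ be smooth with values in $[0,1]$, equal to one for $\|x\|\le2\varrho$ and to zero for $\|x\|\ge3\varrho$. Given $a>0$, choose a smooth compactly supported function $h\ge0$ on $[0,\infty)$ with
\begin{gather*}
h=0\text{ on }[0,\varrho],\qquad h'\ge0\text{ on }[0,3\varrho],\qquad h'\ge-\tfrac12\text{ everywhere},\\
\min\{h'(s),h(s)/s\}\ge a\text{ on }[2\varrho,3\varrho].
\end{gather*}
The Jacobian of $x\mapsto h(\|x\|)x/\|x\|$ is symmetric, and each eigenvalue equals $h'(\|x\|)$ or $h(\|x\|)/\|x\|$. We replace the fields by
\[
\varphi(x)f_0(x)-h(\|x\|)\frac x{\|x\|}\qquad\text{and}\qquad\varphi(x)f(x).
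\]
For $\|x\|\le2\varrho$, inequality \eqref{point} persists because the Jacobian is positive semidefinite. For $2\varrho\le\|x\|\le3\varrho$, it holds if $a$ is large enough. For $\|x\|\ge3\varrho$, it holds because $h'\ge-\frac12$, $h\ge0$ and $L\ge1$. The trajectories are unchanged.

\textbf{Step 3:} We replace $c$ by a mollification of
\[
\big(c(x)-c(0)\big)\min\big\{1,(2-\|x\|/\varrho)_+\big\}.
\]
This map is compactly supported, bounded by $2\varrho$ and $3$-Lipschitz, and it equals $c-c(0)$ along all trajectories. Finally, we choose a cube whose interior contains all supports and extend the three maps periodically. This preserves \eqref{point}, and hence \eqref{mono}, as well as the bounds on $c$. \qed

\end{document}
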